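# Capped Boost Design without a Benchmark: The Optimal Online Welfare Ratio for Small Impressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmark-competitive boosts certify the liquid welfare of an ad auction by favoring the winners of a precomputed allocation. When budgets span many auctions, that allocation depends on impressions that have not yet arrived. We determine what capped boosts can guarantee without it.

We study single-slot second-price auctions in which boosts and quality are rebated, and each boost is at most $c$ times the ad's value plus quality. Values are small relative to budgets. Bidders meet their budget and return-on-spend constraints, and bid below value only if they end up exhausting their budgets. In this setting the optimal online ratio for quality-aware liquid welfare is

$$\Gamma(c)=\frac{c+1}{\beta+1},\qquad\text{where }\beta>1\text{ solves }\ \beta\big(1-e^{1/\beta-1}\big)=c .$$

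It rises strictly from $1/2$ to $1-1/e$ as $c$ grows. A deterministic rule attains it while fixing each auction's boosts before seeing that auction's bids. No randomized policy does better, even if it sees the bids first. The canonical boost of Yan et al., with its full margin, is strictly worse for every online choice of anchor among ads with positive value or quality.

## 1 Introduction

Advertising platforms use additive boosts to steer auctions among automated bidders. Deng et al. [6] showed that boosting each winner of a benchmark allocation by $c$ times her value secures a fraction $(c+1)/(c+2)$ of the benchmark's liquid welfare. Yan et al. [13] extended this certificate to publisher-assessed quality and capped boosts. They also identified a closed-form certified rule, the *canonical boost*.

Both certificates take the benchmark as an input. With binding budgets, however, the right winner of today's impression depends on tomorrow's traffic. Both papers allow an approximate reference allocation and multiply the guarantee by its approximation ratio. An online reference cannot have ratio above $1-1/e$ [11], so this route certifies at most

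$$\Big(1-\frac1e\Big)\frac{c+1}{c+2}.$$

For $c\le2.78$ this is less than the $1/2$ guaranteed with no boost at all [1, 6]. Nor can the platform simply run an optimal online allocation algorithm. A capped boost cannot overturn a large bid, and rebating it changes how quickly budgets drain.

We therefore ask: *how much welfare does a boost cap buy when the platform does not know the benchmark?* We answer this for small impressions and admissible bids (Assumptions 1 and 2). Our contributions are:

- **An online certificate.** A deterministic rule, the *tapered boost*, obtains a fraction $\Gamma(c)-4\sqrt\varepsilon$ of the optimal quality-aware welfare, where $\varepsilon$ bounds the ratio of values to budgets. Since $\Gamma(c)>1/2$ for all $c>0$, any positive cap helps once impressions are small enough.
- **A matching impossibility result.** No online policy with the same cap exceeds $\Gamma(c)$, even if it randomizes and observes the current bids. Committing to boosts before the bids therefore costs nothing in the limiting ratio.
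- **A separation from the canonical boost.** With its full margin, the canonical boost falls short of $\Gamma(c)$ for every online choice of anchor among ads with positive value or quality. At $c=1$ it guarantees at most $0.523$, whereas $\Gamma(1)\approx0.604$.

To our knowledge, these results are new even without the quality term.

### 1.1 Related work

**Boosted auctions and auto-bidding.** The closest works are [6, 13]. From them and from Aggarwal et al. [1] we take the idea of charging a misallocated impression to its payment, as well as the hard case of a bidder who uses cheap wins to finance expensive ones. Balseiro et al. [3] study boosts and reserves built from inaccurate value signals, without budgets. Gaitonde et al. [7] and Lucier et al. [10] obtain half of the optimal liquid welfare, up to lower-order terms, for bidder-side pacing dynamics in a fixed auction.

**Online budgeted allocation.** If the platform may pick any winner and bids are small, the optimal ratio is $1-1/e$, by Mehta et al. [11]. Some smallness assumption is needed for that ratio [12]. Our weights adapt the exponential trade-off function of [11]. Our analysis uses the dual of Buchbinder et al. [5], and the first phase of our hard instance is the triangular construction of [9, 11]. The quadratic term in our potential follows the idea of Blackwell approachability [4].

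**Second-price payments online.** Goel et al. [8] and Azar et al. [2] maximize second-price revenue when the platform may exclude bidders. We maximize welfare, and the platform may only shift scores by a bounded amount.

Section 2 sets up the model and Section 3 states the guarantees. Section 4 constructs the tapered boost, and Section 5 compares the bounds numerically. The longer proofs are in the appendices.

## 2 Online Three-Stakeholder Model

We use the auction and welfare measure of [13], with budgets that last across auctions.

### 2.1 Quality and welfare

There are $n\ge2$ advertisers with known finite budgets $B_i>0$. An unknown number of single-slot impressions arrive one at a time. On arrival, impression $j$ reveals a commercial value $v_{i,j}\ge0$ and a publisher quality $q_{i,j}\ge0$ for each advertiser $i$.

For an allocation $x$ with winners $w(j)$, let $V_i(x)$ be the total value that $i$ receives. Define

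$$\mathrm{Wel}_c(x)=\sum_i\min\{B_i,V_i(x)\},\qquad \mathrm{Wel}_q(x)=\sum_jq_{w(j),j},\qquad \mathrm{Wel}=\mathrm{Wel}_c+\mathrm{Wel}_q .$$

The benchmark $O$ maximizes $\mathrm{Wel}$ in hindsight and is not subject to any cap.

### 2.2 Allocation, payment, and advertiser behavior

Given bids $b_{i,j}\ge0$ and boosts $z_{i,j}$, the largest score $s_{i,j}=b_{i,j}+q_{i,j}+z_{i,j}$ wins, with ties broken arbitrarily. If $s_{(2),j}$ is the second-largest score, the winner pays

$$p_j=\big[s_{(2),j}-q_{w(j),j}-z_{w(j),j}\big]^+\le b_{w(j),j}.$$

Revenue is $\mathrm{Rev}(x)=\sum_jp_j$.

**Definition 1 (Online capped policy).** An online policy chooses the boosts for impression $j$ without seeing later impressions. It is *$c$-capped* if

$$0\le z_{i,j}\le c\,(v_{i,j}+q_{i,j})\qquad\text{for all }i,j.$$

It is *bid-aware* if it may use the bids on $j$, and *bid-blind* if it uses only earlier bids.

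This cap is the margin that the canonical boost gives an anchor who bids at least her value. Theorem 2 also covers a cap common to all ads, of the form used in [13].

**Assumption 1 (Small impressions).** For a known $\varepsilon\in(0,1/4]$, we have $v_{i,j}\le\varepsilon B_i$ for all $i,j$.

**Assumption 2 (Admissible bids).** In the realized run:

(a) each advertiser $i$ pays at most $\min\{B_i,V_i(x)\}$ in total;

(b) an advertiser who ever bids below her value pays at least $(1-\varepsilon)B_i$ in total.

These are the validity and undominatedness conditions of [6], extended to time-varying, non-uniform bids and relaxed by $\varepsilon$. Overbids may be arbitrarily large, and bids may react to the boosts.

The certificate of [13] needs neither Assumption 1 nor condition (b). In place of (b), it compensates a low bid with extra boost. As in that paper, we condition on the submitted bids and make no claim about equilibria of the dynamic game.

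## 3 Welfare Guarantees without a Benchmark

A rebated boost raises the price for rivals and lowers it for its recipient. Without a benchmark, the platform does not know which effect it needs.

**Example 1 (Protecting versus charging).** Let $c=1/2$, $q=0$ and $(v_1,v_2)=(1,1/2)$, and suppose advertiser 1 bids her value. If only she is boosted, by $1/2$, an overbidding rival must pay $3/2$ to displace her. But if the rival bids truthfully, advertiser 1 wins for free and keeps her whole budget to displace others later. Without the boost she would pay $1/2$, but the rival could displace her for only $1$.

Fix $c>0$. Let $\beta>1$ be the solution of $\beta(1-e^{1/\beta-1})=c$, which is unique because the left side increases from $0$ to $\infty$. Put $\rho=1-1/\beta\in(0,1)$. Then $c=\beta(1-e^{-\rho})\le\beta\rho=\beta-1$, and

$$\frac{c+1}{\beta}=2-\rho-e^{-\rho},\qquad \Gamma(c):=\frac{c+1}{\beta+1}=1-\frac{e^{-\rho}}{2-\rho}.\tag{1}$$

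Since $(2-\rho)e^\rho$ increases from $2$ to $e$ on $[0,1]$, $\Gamma$ increases strictly from $1/2$ to $1-1/e$.

**Theorem 1 (Online welfare lower bound).** *For every $c>0$ there is a deterministic, bid-blind, $c$-capped policy such that, under Assumptions 1 and 2,*

$$\beta\,\mathrm{Wel}_c(x)+(c+1)\,\mathrm{Wel}_q(x)+\mathrm{Rev}(x)\ \ge\ \big(c+1-4\beta\sqrt\varepsilon\big)\,\mathrm{Wel}(O).\tag{2}$$

*Consequently, $\mathrm{Wel}(x)\ge(\Gamma(c)-4\sqrt\varepsilon)\,\mathrm{Wel}(O)$.*

The policy is given in Section 4, and the proof is completed in Appendix A. The constant cannot be improved.

**Theorem 2 (Matching upper bound).** *Fix $c,\delta>0$ and $\varepsilon\in(0,1/4]$. Consider an online policy, possibly randomized and bid-aware, of either of the following kinds:*

1. *it is $c$-capped;*
2. *it satisfies $0\le z_{i,j}\le c\max_{i'}(v_{i',j}+q_{i',j})$ and gives no boost to ads with $v_{i,j}=q_{i,j}=0$.*

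*Then there are a fixed impression sequence with $q=0$ and bidding rules, satisfying Assumptions 1 and 2, for which*

$$\mathbb E\,\mathrm{Wel}(x)\le(\Gamma(c)+\delta)\,\mathrm{Wel}(O).$$

*In case 1, advertisers bid their values for as long as they can afford to. In case 2, the bids can be taken to satisfy $b\le\kappa v$ for any given $\kappa>c+1$.*

The proof is in Appendix B.

**Remark 1 (Relation to the benchmark-competitive bound).** With the benchmark known and its full margin available, the revenue-explicit bound of [13] reads

$$(c+1)\,\mathrm{Wel}_c(x)+(c+1)\,\mathrm{Wel}_q(x)+\mathrm{Rev}(x)\ge(c+1)\,\mathrm{Wel}(O).$$

As $\varepsilon\to0$, inequality (2) differs from this in one coefficient, where $c+1$ becomes $\beta$. Since $\beta=c+1+O(c^2)$ as $c\to0$, the online ratio matches $(c+1)/(c+2)$ to first order in the cap.

## 4 Online Boost Design

### 4.1 The design problem

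Each advertiser ends the horizon in one of two ways. If her value reaches her budget, further wins add no commercial welfare, and we need her earlier wins to have been expensive. If it does not, we need the impressions she lost to have been expensive for her rivals.

The rule prepares for both endings by keeping two counters for each advertiser. One is the value $V_i$ she has won. The other is her *claim* $K_i$, which grows whenever she is the platform's preferred winner, whether or not she wins. When her value runs ahead of her claim, her boost falls and she pays more.

We need one auxiliary function:

$$J(a)=\begin{cases}a,&0\le a\le1,\\[2pt] 1+\beta\ln\dfrac{\beta}{\beta+1-a},&1\le a\le c+1,\end{cases}\qquad J'(a)=\frac{\beta}{\beta-[a-1]^+}.$$

It is convex, with $J(0)=0$ and $J'\ge1$. Also $J(c+1)=1+\beta\rho=\beta$. Hence

$$a\le J(a)\le aJ'(a),\qquad J(a)\le\beta .\tag{3}$$

### 4.2 The tapered boost

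Set $\eta=\beta\sqrt\varepsilon$. Every advertiser starts *active*, with $V_i=K_i=0$ and *weight* $a_i=c+1$. For an active advertiser define

$$D_i=J(a_i)(B_i-K_i)-\beta(B_i-V_i),\qquad \sigma_i=\frac{[D_i]^+}{\eta B_i},$$

$$\lambda_i=\beta(1-\sigma_i),\qquad \mu_i=a_i-\sigma_iJ(a_i).$$

The rule maintains the invariant

$$\sigma_iJ'(a_i)\le1,\tag{4}$$

which holds initially because $D_i=0$. A *retired* advertiser still takes part in auctions. Her counters are frozen, and she has $a_i=\lambda_i=\mu_i=0$.

For the current impression, drop the index $j$ and write $\hat q_i=(c+1)q_i$.

1. **Choose the anchor.** Let $I_i=a_iv_i+\hat q_i$, and let the anchor $k$ maximize $I_i$. Put
$$t=\max\Big\{\hat q_k,\ \max_{i\ne k}I_i\Big\},\qquad d=\frac{I_k-t}{a_k}\in[0,v_k],$$
with $d=0$ if $a_k=0$.

2. **Set the boosts.** The anchor's target score is $T=t+\mu_kd$. Announce
$$z_k=cq_k+[T-\hat q_k-v_k]^+,\qquad z_i=cq_i+[a_i-1]^+v_i\quad(i\ne k).$$

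3. **Update.** Run the auction, with winner $w$. Add $v_w$ to $V_w$ if $w$ is active, and add $d$ to $K_k$. Replace each active weight by the largest value in $[0,a_i]$ at which (4) holds, with $\sigma_i$ recomputed at that value.

4. **Retire** every active $i$ with $V_i>(1-\varepsilon)B_i$, or $K_i>(1-\varepsilon)B_i$, or $b_i<v_i$.

Assumption 1 and Step 4 keep $V_i,K_i\le B_i$. Thus $D_i\le0$ at weight $0$, and Step 3 is well defined by continuity. Only the winner's and the anchor's weights can change in that step.

On the first impression every ad receives $c(v_i+q_i)$, the quality-aware version of the uniform boost in [6]. To see how the boost then tapers, let $\ell=(V_i-K_i)/(B_i-K_i)$ be the advertiser's load net of claims. For $0\le\ell\le\rho$, the equation $D_i=0$ reads $a_i-1=\beta(1-e^{\ell-\rho})$. This is a shifted form of the trade-off function in [11].

The analysis rests on one scalar inequality.

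**Lemma 1 (Protection is affordable).** *Let $a\in[0,c+1]$ and $\sigma\ge0$ satisfy $\sigma J'(a)\le1$. Put $\lambda=\beta(1-\sigma)$ and $\mu=a-\sigma J(a)$. Then $0\le\mu\le\min\{a,\lambda\}$ and $\lambda\ge[a-1]^+$. Moreover, for every $d\in[0,1]$,*

$$\mu d+\min\Big\{a(1-d),\ \big[a(1-d)+\mu d-1\big]^+\Big\}\ \le\ \lambda .\tag{5}$$

*Proof.* We have $\sigma\le1$ and $a\le\beta$, so (3) gives $0\le\mu\le a(1-\sigma)\le\min\{a,\lambda\}$. Also $\lambda\ge\beta(1-1/J'(a))=[a-1]^+$.

If the positive part in (5) vanishes, the left side is $\mu d\le\lambda$. Otherwise $a>1$, and the left side equals $\min\{F_1,F_2\}$, where

$$F_1=a-(a-\mu)d,\qquad F_2=a-1+(2\mu-a)d .$$

If $2\mu\le a$, then $F_2\le a-1\le\lambda$.

Suppose instead that $\mu=a(1-r)$ with $r=\sigma J(a)/a\in[0,1/2)$. Average $F_1$ and $F_2$ with weights $\frac{1-2r}{1-r}$ and $\frac r{1-r}$. The terms in $d$ cancel, so $\min\{F_1,F_2\}\le a-\frac r{1-r}$. Since $\lambda=\beta-\beta ra/J(a)$, it remains to show that

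$$f(a):=\beta-a-\frac{\beta ra}{J(a)}+\frac r{1-r}\ \ge\ 0 .$$

Hold $r$ fixed and let $a$ range over $[1,c+1]$. There $J'=e^{(J-1)/\beta}$, and the exponent lies in $[0,1]$. Since $e^y-1\le2y$ on $[0,1]$, we get $\beta(J'-1)\le2J$. Using $a\le J$ twice,

$$f'(a)=-1+\frac{\beta r\,(aJ'-J)}{J^2}\le-1+\frac{ra\,\beta(J'-1)}{J^2}\le-1+2r\le0 .$$

It therefore suffices to check $f(c+1)=\beta-(c+1)(1+r)+\frac r{1-r}$.

On $[0,1]$ we have $e^{-\rho}\ge1-\rho+\rho^2/3$, so (1) gives $(c+1)/\beta\le1-\rho^2/3$. With $1/\beta=1-\rho$,

$$\frac{1-r}{\beta}\,f(c+1)\ \ge\ r^2-\rho r+\frac{(1-r^2)\rho^2}{3}\ \ge\ \Big(r-\frac\rho2\Big)^2\ \ge\ 0,$$

where the middle step uses $r\le1/2$. ∎

As a result, a single boost vector covers every possible winner.

**Proposition 1 (One-auction certificate).** *The tapered boost is $c$-capped. Let $u$ be the largest value of $[v_i-b_i]^+$ among active advertisers, or $0$ if there are none. For any bids, the winner $w$ and her payment $p$ satisfy*

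$$p+\hat q_w+\lambda_wv_w+u\ \ge\ t+\mu_kd,\tag{6}$$

*where all state variables are taken before the update.*

*Proof.* Lemma 1 gives $T\le t+a_kd=I_k$. Hence $z_i\le cq_i+[a_i-1]^+v_i\le c(v_i+q_i)$ for every $i$, including $k$.

Each $i\ne k$ has score at least $I_i-u$, and the anchor has score at least $T-u$. For an active advertiser this follows from $b_i\ge v_i-u$. A retired advertiser has score at least $\hat q_i=I_i$, and $I_k\ge T$.

If $w\ne k$, the second score is at least $T-u$, so

$$p\ge T-u-\hat q_w-[a_w-1]^+v_w .$$

Now (6) follows from $\lambda_w\ge[a_w-1]^+$.

Let $w=k$. If $a_kv_k=0$, then $T\le I_k=\hat q_k$ and (6) is immediate. Otherwise put

$$\tau=t-\hat q_k=a_k(v_k-d),\qquad g=z_k-cq_k=[\tau+\mu_kd-v_k]^+.$$

If $\tau>0$, then $t=I_i$ for some rival $i$, so $p\ge\tau-g-u$. Since $p,u\ge0$, in all cases $p+u\ge\tau-\min\{\tau,g\}$.

Applying (5) to $d/v_k$ and multiplying by $v_k$ gives $\lambda_kv_k\ge\mu_kd+\min\{\tau,g\}$. Adding these two inequalities, and $\hat q_k$ to both sides, proves (6). ∎

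### 4.3 The price of robustness

Yan et al. measure the revenue cost of protecting an allocation from bids that change after the boost is set. In the online model, one can also ask what fixing the boost early costs in worst-case welfare. Theorems 1 and 2 give the answer.

**Corollary 1 (Seeing the bids does not help).** *Under Assumptions 1 and 2, as $\varepsilon\to0$, deterministic bid-blind $c$-capped policies and randomized bid-aware $c$-capped policies have the same optimal welfare ratio $\Gamma(c)$.*

The form of the boost does matter. The full-margin canonical boost of [13] gives an anchor $o$ the amount $c(v_o+q_o)+[v_o-b_o]^+$ and gives every other ad zero.

**Proposition 2 (The canonical boost is not optimal online).** *Let $c>0$, and let the anchor be chosen by any online rule, possibly randomized and bid-aware, among ads with $v+q>0$. Under Assumptions 1 and 2, the worst-case welfare ratio of the full-margin canonical boost is at most*

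$$\inf_{0<h<1}\ \frac{e^h-h}{e^h+\big(1-[1-c]^+h\big)/(c+1)}\ <\ \Gamma(c).$$

The proof is in Appendix B. The loss arises because the canonical boost discounts even hotly contested impressions, which leaves their winners with money to spend after their liquid welfare is saturated.

## 5 Numerical Comparison

The table evaluates the worst-case formulas. We report no experiments. The third column is the better of the no-boost guarantee and the online-reference guarantee from Section 1.

| $c$ | $\beta$ | Earlier online guarantee | Canonical with online anchor, at most | **Optimal online ratio $\Gamma(c)$** | Certificate with $O$ known |
|---|---|---|---|---|---|
| 0.5 | 1.60 | 0.500 | 0.534 | **0.577** | 0.600 |
| 1 | 2.31 | 0.500 | 0.523 | **0.604** | 0.667 |
| 2 | 3.83 | 0.500 | 0.558 | **0.621** | 0.750 |
| 4 | 6.95 | 0.527 | 0.587 | **0.629** | 0.833 |

A cap of $c=0.5$ closes about 58% of the gap between $1/2$ and $1-1/e$. A cap of $c=2$ closes about 92%.

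## 6 Conclusion

For single-slot auctions with small impressions and admissible bids, the optimal online welfare ratio with boost cap $c$ is $\Gamma(c)$. Attaining it requires no forecast, no randomization and no access to the current bids. Multi-slot auctions, unknown budgets, and the incentives of bidders who anticipate future boosts remain open.

## A Proof of Theorem 1

Run the tapered boost. Let $\bar V_i$ and $\bar K_i$ be the final counters, and put $W_i=\min\{B_i,V_i(x)\}$. Let $y_i$ be the final weight, which is $0$ for a retired advertiser. Weights never increase, so $y_i\le a_i$ at all times. We have

$$\bar V_i\le W_i,\qquad \sum_iW_i\le\mathrm{Wel}(O),\qquad \sum_i\bar K_i\le\mathrm{Wel}(O).\tag{7}$$

For the last bound, allocate every impression to its anchor. Advertiser $i$ then receives value at least $\bar K_i$, and $\bar K_i\le B_i$.

**Bounding the benchmark.** On each impression,

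$$\max_i\,(y_iv_i+\hat q_i)\le t+y_kd .$$

For $i\ne k$, the term is at most $I_i\le t$. For $i=k$, we have $y_k(v_k-d)\le a_k(v_k-d)=t-\hat q_k$.

Also $(c+1)\min\{B_i,V_i(O)\}\le(c+1-y_i)B_i+y_iV_i(O)$. Summing over advertisers and impressions,

$$(c+1)\,\mathrm{Wel}(O)\le\sum_jt_j+\sum_i\Big[(c+1)B_i-y_i(B_i-\bar K_i)\Big].\tag{8}$$

**The potential.** For an active advertiser, omitting the index $i$, define

$$\Psi(V,K,a)=\beta V+a(B-K)-\frac{([D]^+)^2}{2\eta B}.$$

Its initial value is $(c+1)B$, and

$$\partial_V\Psi=\lambda,\qquad \partial_K\Psi=-\mu,\qquad \partial_a\Psi=(B-K)\big(1-\sigma J'(a)\big).$$

In Step 3 the counters first grow by $\Delta V,\Delta K\in[0,\varepsilon B]$, with $a$ fixed. Then $\Delta D=\beta\Delta V-J(a)\Delta K$, so by (3),

$$(\Delta D)^2\le\beta^2\max\{\Delta V,\Delta K\}^2\le\eta^2B\,(\Delta V+\Delta K).$$

The map $D\mapsto([D]^+)^2/(2\eta B)$ has a $1/(\eta B)$-Lipschitz derivative. Therefore

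$$\Delta\Psi\ge\lambda\,\Delta V-\mu\,\Delta K-\frac\eta2(\Delta V+\Delta K).\tag{9}$$

The weight then decreases through values at which $\sigma J'(a)>1$. There $\partial_a\Psi\le0$, so this move does not decrease $\Psi$. Thus (9) holds for the whole step.

Let $\bar\Psi_i$ be the potential after the last execution of Step 3 in which $i$ is active. Let $\chi_i=1$ if $i$ bids below value while active, and $\chi_i=0$ otherwise. Each advertiser does so at most once, so $\sum_ju_j\le\sum_i\chi_i\varepsilon B_i$. Summing (6) and applying (9),

$$\sum_jt_j\le\mathrm{Rev}(x)+(c+1)\mathrm{Wel}_q(x)+\sum_i\Big[\bar\Psi_i+\chi_i\varepsilon B_i-(c+1)B_i+\frac\eta2(\bar V_i+\bar K_i)\Big].\tag{10}$$

**The final potential.** We claim that

$$\bar\Psi_i+\chi_i\varepsilon B_i\le\beta W_i+y_i(B_i-\bar K_i)+2\eta W_i+\eta\bar K_i .\tag{11}$$

Since $\varepsilon\le1/4$, we have $\varepsilon\le\beta\varepsilon\le\eta/2$. There are three cases.

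*Case 1: $i$ never retires.* Then $\chi_i=0$ and $\bar\Psi_i\le\beta\bar V_i+y_i(B_i-\bar K_i)$.

*Case 2: $i$ retires and $W_i\ge(1-\varepsilon)B_i$.* By the definition of $D$ and by (3),

$$\Psi=\beta B-(J(a)-a)(B-K)+D-\frac{([D]^+)^2}{2\eta B}\le\beta B+\frac{\eta B}2 .$$

The left side of (11) is thus at most

$$\beta W_i+\Big(\beta\varepsilon+\frac\eta2+\varepsilon\Big)B_i\le\beta W_i+\frac32\eta B_i\le\beta W_i+2\eta W_i .$$

*Case 3: $i$ retires and $W_i<(1-\varepsilon)B_i$.* By Assumption 2 she never bids below value, so $\chi_i=0$. Since $\bar V_i\le W_i$, she must have retired because $\bar K_i>(1-\varepsilon)B_i$. Hence

$$\bar\Psi_i\le\beta W_i+\beta\varepsilon B_i\le\beta W_i+\eta\bar K_i .$$

This proves (11).

**Combining the bounds.** Substituting (10) and (11) into (8), and using $\bar V_i\le W_i$,

$$(c+1)\mathrm{Wel}(O)\le\beta\,\mathrm{Wel}_c(x)+(c+1)\mathrm{Wel}_q(x)+\mathrm{Rev}(x)+\frac{5\eta}2\sum_iW_i+\frac{3\eta}2\sum_i\bar K_i .$$

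By (7), the last two terms total at most $4\eta\,\mathrm{Wel}(O)$, which gives (2).

Finally, Assumption 2(a) gives $\mathrm{Rev}(x)\le\mathrm{Wel}_c(x)$. Since $c+1\le\beta$, the left side of (2) is at most $(\beta+1)\mathrm{Wel}(x)$. Dividing by $\beta+1$ completes the proof. ∎

## B Proofs of Theorem 2 and Proposition 2

**The instance.** Fix $h\in(0,1)$, $\gamma\in[0,1]$ and $0<\theta<1/(c+1)$. Fix also a unit $\omega\le\varepsilon$ with $1/\omega$ an integer. There are $N$ *regular* advertisers with budget $1$ and one *outsider* with budget $N$. Put

$$L=\lceil e^{-h}N\rceil,\qquad H=\sum_{m=L+1}^N\frac1m\le h,\qquad Q=\Big\lfloor\frac{L(1-\gamma H)}{\omega}\Big\rfloor .$$

All qualities and all unspecified values are zero.

- **Phase 1.** For $m=N,\dots,L+1$, a round of $1/\omega$ impressions arrives, each worth $\omega$ to all $m$ remaining regular advertisers. After the round, a uniformly random one of them departs. The last $L$ are the *survivors*.
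- **Phase 2.** For each survivor, $1/\omega$ impressions arrive that are worth $\omega$ to her alone.
- **Phase 3.** There are $Q$ impressions, each worth $\theta\omega$ to the outsider. Each is worth $\omega$ to every survivor in the *truthful version*, and $\theta\omega$ to every survivor in the *overbidding version*.

A regular advertiser bids $\omega$ if her value is positive and at least $\omega$ of her budget remains. Otherwise she bids $0$. The outsider bids her value.

We analyze any policy with three properties on this instance:

(i) ads with zero value receive no boost;

(ii) the outsider's boost is at most $c\theta\omega$;

(iii) every payment in Phase 1 is at most $\gamma\omega$.

**Admissibility.** Assumption 1 is immediate. Payments never exceed bids, so all budgets are respected. An advertiser bids below value only after spending more than $1-\omega$, which gives Assumption 2(b).

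An advertiser who never overbids pays at most her value. A survivor who overbids in Phase 3 could afford her bid throughout Phase 2. By (i), she won all her own impressions there, so her value is at least $1$. This gives Assumption 2(a).

**The benchmark.** Give each Phase 1 round to the advertiser who departs after it, each Phase 2 impression to the survivor who values it, and Phase 3 to the outsider. For every departure order,

$$\mathrm{Wel}(O)\ge N+\theta\omega Q .\tag{12}$$

**The regular advertisers.** Condition on the history up to the end of round $m$, before its departure. Each remaining advertiser survives with probability $L/m$. The expected total value of the departing advertisers is therefore at most

$$\sum_{m=L+1}^N\Big(1-\frac Lm\Big)=N-L-LH .$$

The survivors contribute at most $L$ to liquid welfare.

**The outsider.** Track the average spend of the remaining regular advertisers during Phase 1. By (iii), round $m$ raises it by at most $\gamma/m$. Individual spends lie in $[0,1]$, so the following departure changes the average by at most $1/(m-1)\le1/L$ in absolute value. This change has conditional mean zero. The sum of these changes thus has second moment at most $N/L^2$.

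If $S$ is the survivors' total spend after Phase 1, it follows that

$$\mathbb E\,[S-\gamma LH]^+\le\sqrt N .$$

By (i), all Phase 2 payments are zero. By (ii), the outsider's score in Phase 3 is at most $(c+1)\theta\omega<\omega$. She can therefore win only after every survivor has spent more than $1-\omega$. This takes at least $(L(1-\omega)-S)/\omega$ impressions of Phase 3. Her value is consequently at most

$$\big[\omega Q-L(1-\omega)+S\big]^+\le[S-\gamma LH]^++\omega L .$$

Altogether,

$$\mathbb E\,\mathrm{Wel}(x)\le N-LH+\sqrt N+\omega L .\tag{13}$$

By averaging, (13) holds for some fixed departure order, with the expectation over the policy's randomness alone. Let $N\to\infty$, $\omega\to0$ and $\theta\uparrow1/(c+1)$. The ratio of the bounds in (13) and (12) tends to

$$U(h,\gamma)=\frac{e^h-h}{e^h+(1-\gamma h)/(c+1)} .$$

**Proof of Theorem 2.** Use the truthful version in case 1 and the overbidding version in case 2. Properties (i) and (ii) follow from the respective restrictions on the policy. Property (iii) holds with $\gamma=1$ because payments are at most bids. In case 2 the bids are at most $v/\theta$, which is at most $\kappa v$ once $\theta$ is close enough to $1/(c+1)$.

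Take $h=\rho$. By (1), $(1-\Gamma)e^\rho=\frac1{2-\rho}$ and $\frac\Gamma{c+1}=\frac{1-\rho}{2-\rho}$. Hence

$$e^\rho-\rho-\Gamma e^\rho=\frac{(1-\rho)^2}{2-\rho}=\Gamma\cdot\frac{1-\rho}{c+1},$$

which says that $U(\rho,1)=\Gamma(c)$. ∎

**Proof of Proposition 2.** Use the truthful version. Property (i) holds by the restriction on anchors. Property (ii) holds because the outsider bids her value.

In Phase 1 the anchor has score $(c+1)\omega$ and boost at least $c\omega$, while every rival has score at most $\omega$. She wins and pays at most $[1-c]^+\omega$, so (iii) holds with $\gamma=[1-c]^+<1$.

The worst-case ratio is therefore at most $U(h,[1-c]^+)$ for every $h\in(0,1)$. At $h=\rho$ this is strictly less than $U(\rho,1)=\Gamma(c)$. ∎
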